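# Pseudomonotone Vector Equilibrium Problems Without the KKM Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^n$ be non-empty, closed and convex, let $F:K\times K\to\mathbb R^m$, and let each $P(x)\ne\mathbb R^m$ be a closed convex cone with non-empty interior. Flores-Bazán and Flores-Bazán (2003) showed that the problem

$$\text{find }\bar x\in K\text{ such that }F(\bar x,y)\notin-\operatorname{int}P(\bar x)\quad\forall\,y\in K$$

has a non-empty closed solution set under the following assumptions: $F$ is pseudomonotone, $F(x,x)\in P(x)\cap(-P(x))$, $F(x,\cdot)$ is $P(x)$-convex and $P(x)$-lower semicontinuous, and both a closedness condition along segments and an asymptotic condition hold. Their proof depends on the KKM lemma, which is equivalent to Brouwer's theorem. We give a short proof under the same hypotheses, using only compactness, the parallelogram law and connectedness. Their criteria for solvability and for compactness of the solution set follow under their respective hypotheses. So does their theorem for $P(x)=\mathbb R^m_+$ with semi-strictly quasiconvex components.

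**Key words:** Vector equilibrium problem, Pseudomonotonicity, Recession cone, Star-shaped set, Elementary proof

## 1. Introduction

Consider a non-empty closed convex set $K\subset\mathbb R^n$, a function $F:K\times K\to\mathbb R^m$ and a family of ordering cones $P(x)\subset\mathbb R^m$. The vector equilibrium problem asks for $\bar x\in K$ with

$$F(\bar x,y)\notin-\operatorname{int}P(\bar x)\quad\forall\,y\in K.\tag{1.1}$$

We write $E_W$ for its solution set.

For $m=1$ this is the problem of Blum and Oettli (1994). Vector versions under generalized monotonicity were treated in Bianchi et al. (1997), Oettli (1997) and Ansari et al. (2001). Flores-Bazán and Flores-Bazán (2003), cited below as [FF], obtained an existence theorem which allows moving cones and unbounded solution sets (their Theorem 3.10). Their recession method was extended to generalized vector problems in Ansari and Flores-Bazán (2006).

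The deep step in [FF] is the compact case, where the KKM lemma (Fan, 1961) is applied to the sets

$$G(y)=\{x\in K:\ F(y,x)\notin\operatorname{int}P(y)\}.$$

Every proof of their theorem that we know uses this lemma or another equivalent of Brouwer's theorem. When $m=1$ the sets $G(y)$ are convex, and the elementary KKM principle for convex sets suffices (Granas and Lassonde, 1991; Ben-El-Mechaiekh, 2015). See also Crouzeix (2016) for monotone variational inequalities. For $m>1$ that principle does not apply: already for $F(x,y)=y-x$ and $P(x)=\mathbb R^2_+$, the set $G(y)$ is the complement in $K$ of an open quadrant.

Our purpose is to remove Brouwer's theorem from the vector case too. The key observation is that, if $y$ lies in a descent direction at $w$, pseudomonotonicity makes it lie in a descent direction at every point behind $w$ on the same line. For relations with this property, the required fixed point is obtained by deforming one small set linearly into another and applying the intermediate value theorem. Neither Sperner's lemma, a partition of unity, nor a separation theorem is needed. The passage from compact to unbounded sets follows [FF], in shortened form.

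Section 2 records four sign rules. Section 3 contains the fixed point argument and the proofs of Theorems 3.10, 3.11, 3.13 and 3.14 of [FF]. Section 4 treats the semi-strictly quasiconvex case, their Theorem 4.10. No result of [FF] is assumed.

## 2. Basic Facts and Preliminaries

The norm is Euclidean, $K_r=\{x\in K:\|x\|\le r\}$, and $]a,b[\,=\{(1-t)a+tb:0<t<1\}$. The asymptotic cone $K^\infty$ consists of the limits of sequences $t_kx_k$ with $x_k\in K$ and $t_k\downarrow0$. Since $K$ is closed and convex, $z+\lambda v\in K$ whenever $z\in K$, $v\in K^\infty$ and $\lambda>0$.

Let $P\neq\mathbb R^m$ be a closed convex cone with non-empty interior. Then $P+\operatorname{int}P\subset\operatorname{int}P$ and $P\cap(-\operatorname{int}P)=\emptyset$. We write $p\prec0$, $p\preceq0$ and $p\succ0$ for $p\in-\operatorname{int}P$, $p\in-P$ and $p\in\operatorname{int}P$, respectively.

**DEFINITION 2.1.** A mapping $H:K\to\mathbb R^m$ is

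(i) *$P$-convex* if $(1-t)H(a)+tH(b)\in H((1-t)a+tb)+P$ for all $a,b\in K$ and $t\in[0,1]$;

(ii) *$P$-lsc* if, for each $x\in K$ and each neighborhood $V$ of $H(x)$, it maps some neighborhood of $x$ in $K$ into $V+P$.

**LEMMA 2.2.** *Let $H$ be $P$-convex and $P$-lsc, let $a,b\in K$ and $w\in\,]a,b[$. Then:*

(a) *$H(a)\preceq0$ and $H(b)\prec0$ imply $H(w)\prec0$;*

(b) *$H(a)\preceq0$ and $H(w)\succ0$ imply $H(b)\succ0$;*

(c) *$H(w)\in P$ and $H(b)\prec0$ imply $H(a)\succ0$;*

(d) *the set $\{y\in K:H(y)\succ0\}$ is open in $K$.*

*Proof.* We have $(1-t)H(a)+tH(b)=H(w)+p$ for some $t\in\,]0,1[$ and $p\in P$. Solving in turn for $H(w)$, $H(b)$ and $H(a)$, and using $P+\operatorname{int}P\subset\operatorname{int}P$, gives (a), (b) and (c). For (d), take $V=\operatorname{int}P$ in Definition 2.1. □

## 3. Main Existence Results

We start with the abstract result which replaces the KKM lemma.

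**THEOREM 3.1.** *Let $C\subset\mathbb R^n$ be non-empty, compact and convex. Let the sets $D(x)\subset C$, $x\in C$, satisfy:*

(A1) *each $D(x)$ is convex;*

(A2) *each $x\in C$ has a neighborhood $N$ in $C$ with $\bigcap_{z\in N}D(z)\ne\emptyset$;*

(A3) *for all $y,z\in C$ and $w\in[z,y]$, $y\in D(w)$ implies $y\in D(z)$.*

*Then $x\in D(x)$ for some $x\in C$.*

*Proof.* By (A2) and Lebesgue's covering lemma, there is $\delta>0$ such that $\bigcap_{z\in Z}D(z)\neq\emptyset$ for every non-empty $Z\subset C$ of diameter less than $\delta$. Call such sets $Z$ *small*. Put

$$\mu(Z)=\inf\Big\{\|y\|^2:\ y\in\bigcap_{z\in Z}D(z)\Big\},\qquad M=\sup_{Z\text{ small}}\mu(Z)<+\infty,\qquad\varepsilon=\frac{\delta^2}{128},$$

and

$$Y(Z)=\Big\{y\in\bigcap_{z\in Z}D(z):\ \|y\|^2<M+\varepsilon\Big\}.$$

For every small $Z$, the set $Y(Z)$ is non-empty and convex.

Choose a small $Z_0$ with $\mu(Z_0)>M-\varepsilon$, and fix $c\in Y(Z_0)$. For $y\in Y(Z_0)$, the midpoint of $y$ and $c$ also lies in $Y(Z_0)$, so

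$$\|y-c\|^2=2\|y\|^2+2\|c\|^2-4\Big\|\frac{y+c}2\Big\|^2<8\varepsilon=\Big(\frac\delta4\Big)^2.\tag{3.1}$$

Now deform $Z_0$ into a ball around $c$:

$$Z_1=\{y\in C:\|y-c\|\le\delta/3\},\qquad Z_t=(1-t)Z_0+tZ_1,\qquad\Omega=\bigcup_{0\le t\le1}Y(Z_t).$$

With $d=\max\{\operatorname{diam}Z_0,\operatorname{diam}Z_1\}<\delta$, we have

$$\operatorname{diam}(Z_s\cup Z_t)\le d+|s-t|\operatorname{diam}C.$$

Thus every $Z_t$ is small, and $Y(Z_s)\cap Y(Z_t)=Y(Z_s\cup Z_t)\neq\emptyset$ whenever $|s-t|\operatorname{diam}C<\delta-d$. Any two of the convex sets $Y(Z_t)$ are therefore linked by a finite chain of overlapping ones. Hence $\Omega$ is connected.

Let $y\in\Omega\cap Z_1$, say $y\in Y(Z_t)$. For each $z\in Z_0$, the point $w=(1-t)z+ty$ belongs to $Z_t$. So $y\in D(w)$, and $y\in D(z)$ by (A3). Therefore $y\in Y(Z_0)$, and $\|y-c\|<\delta/4$ by (3.1).

Consequently the connected set $\Omega$ contains $c$ but no point at distance $\delta/3$ from $c$. It follows that $\Omega\subset Z_1$. Any $x\in Y(Z_1)$ then lies in $Z_1$, and so $x\in D(x)$. □

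**REMARK 3.2.** The statement of Theorem 3.1 is a special case of the Fan–Browder theorem (Browder, 1968), in its form with the local intersection property (A2). What we believe to be new is that (A3) permits the elementary proof above. Condition (A3) says that each set $\{z\in C:y\notin D(z)\}$, if non-empty, is star-shaped at $y$. The closest elementary result we know, Theorem 9 of Ben-El-Mechaiekh (2015), requires these sets to be closed and convex.

Two devices in the proof are borrowed. The choice of $Z_0$, together with (3.1), is the usual way of showing that bounded closed convex sets in a Hilbert space with the finite intersection property have a common point. Connectedness along a segment is the tool of Joó (1980) and Komiya (1988) for minimax theorems.

We turn to problem (1.1). From now on, the sign of $F(x,y)$ always refers to the cone $P(x)$ of the *first* argument. Thus $x\in E_W$ means that $F(x,y)\not\prec0$ for all $y\in K$. The hypotheses are those of [FF].

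**HYPOTHESIS (H0).** For each $x\in K$, $P(x)\neq\mathbb R^m$ is a closed convex cone, not necessarily pointed, with non-empty interior.

The requirement $P(x)\ne\mathbb R^m$ is the convention of Section 2 of [FF]. Without it, (1.1) can be trivially unsolvable.

**HYPOTHESIS (H1).** For all $x,y\in K$:

$(f_0)$ $F(x,x)\in P(x)\cap(-P(x))$;

$(f_1)$ $F(y,x)\succ0$ implies $F(x,y)\prec0$;

$(f_2)$ $F(x,\cdot)$ is $P(x)$-convex and $P(x)$-lsc;

$(f_3)$ the set $\{\xi\in[x,y]:F(\xi,y)\not\prec0\}$ is closed.

Here $(f_1)$ is the pseudomonotonicity assumption of [FF], written contrapositively. Some statements use the stronger condition

$(f_1')$ for all $x,y\in K$, $F(x,y)\not\prec0$ implies $F(y,x)\preceq0$.

The next lemma is the familiar argument of Minty (1962).

**LEMMA 3.3.** *Assume* (H0) *and* (H1). *If $F(x,y)\prec0$, there is $w\in\,]x,y[$ such that $F(w,z)\succ0$ and $F(z,w)\prec0$ for all $z$ in a neighborhood of $x$ in $K$. In particular, $E_W$ is closed.*

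*Proof.* By $(f_3)$, some $w\in\,]x,y[$ satisfies $F(w,y)\prec0$. Since $F(w,w)\in P(w)$, Lemma 2.2(c) gives $F(w,x)\succ0$. Now apply Lemma 2.2(d) and $(f_1)$. □

**LEMMA 3.4.** *Assume* (H0) *and* (H1), *and let $C\subset K$ be non-empty, compact and convex. Then some $x\in C$ satisfies $F(x,y)\not\prec0$ for all $y\in C$.*

*Proof.* Suppose not. For $x\in C$, define

$$D(x)=\{y\in C:\ F(x,x+t(y-x))\prec0\text{ for some }t\in\,]0,1]\}.$$

By $(f_0)$, $x\notin D(x)$ for every $x$. We reach a contradiction by checking the assumptions of Theorem 3.1.

(A1) If a value of $t$ works for $y$, so does every smaller positive value, by Lemma 2.2(a) with $a=x$. Two points of $D(x)$ thus admit a common $t$. By Lemma 2.2(a) again, this $t$ works for their convex combinations.

(A2) Each $x\in C$ has some $y\in C$ with $F(x,y)\prec0$. The point $w$ of Lemma 3.3 then lies in $D(z)$ for all $z\in C$ near $x$.

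(A3) Let $y\in D(w)$ and $w\in[z,y]$. Then $w\neq y$, and we may assume $w\ne z$. Take $u\in\,]w,y]$ with $F(w,u)\prec0$. As $w\in\,]z,u[$, Lemma 2.2(c) gives $F(w,z)\succ0$. Hence $F(z,w)\prec0$ by $(f_1)$. Since $w\in\,]z,y[$, this shows $y\in D(z)$. □

For unbounded $K$, [FF] introduce the cones

$$\begin{aligned}
R_0'&=\{v\in K^\infty: F(y,z+\lambda v)\not\succ0\ \text{ for all }\lambda>0\text{ and }y,z\in K\text{ with }F(y,z)\not\succ0\},\\
R_0&=\{v\in K^\infty: F(y,z+\lambda v)\not\succ0\ \text{ for all }\lambda>0\text{ and }y,z\in K\text{ with }F(y,z)\preceq0\},\\
R_1&=\{v\in K^\infty: F(y,y+\lambda v)\not\succ0\ \text{ for all }\lambda>0\text{ and }y\in K\}.
\end{aligned}$$

They satisfy $0\in R_0'\subset R_0\subset R_1$.

We say that a sequence $(x_k)$ in $K$ *escapes in the direction $v$* if $\|x_k\|\to+\infty$, $x_k/\|x_k\|\to v$, and each $y\in K$ satisfies $F(x_k,y)\not\prec0$ for all large $k$. The asymptotic condition of [FF] is:

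$(*)$ if $(x_k)$ escapes in a direction $v\in R_0$, then for all large $k$ there is $u\in K$ with $\|u\|<\|x_k\|$ and $F(x_k,u)\preceq0$.

We allow $u$ to depend on $k$. Requiring a single $u$, or replacing $R_0$ by $R_1$, only strengthens the condition, so these variants are covered. We denote by $(**)$ the same condition with $R_0'$ in place of $R_0$.

**LEMMA 3.5.** *Assume* (H0) *and* (H1). *If $(x_k)$ escapes in the direction $v$, then $v\in R_0$. If $(f_1')$ also holds, then $v\in R_0'$.*

*Proof.* Clearly $v\in K^\infty$. Let $y,z\in K$ and $\lambda>0$ satisfy $F(y,z+\lambda v)\succ0$. The points $z_k=z+\lambda(x_k-z)/\|x_k\|$ tend to $z+\lambda v$. So, by Lemma 2.2(d), for large $k$ we have

$$z_k\in\,]z,x_k[,\qquad F(y,z_k)\succ0,\qquad F(x_k,y)\not\prec0.$$

If $F(y,z)\preceq0$, Lemma 2.2(b) would give $F(y,x_k)\succ0$, contradicting $(f_1)$. Thus $v\in R_0$. Under $(f_1')$ we have $F(y,x_k)\preceq0$, so Lemma 2.2(b) gives $F(y,z)\succ0$. Thus $v\in R_0'$. □

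We can now prove the main theorem.

**THEOREM 3.6** ([FF], Theorem 3.10). *Let $K\subset\mathbb R^n$ be non-empty, closed and convex. If* (H0), (H1) *and $(*)$ hold, then $E_W$ is non-empty and closed.*

*Proof.* Closedness is part of Lemma 3.3. For every integer $k$ with $K_k\neq\emptyset$, Lemma 3.4 gives $x_k\in K_k$ with $F(x_k,y)\not\prec0$ for all $y\in K_k$.

There exist $k$ and $u\in K$ with $\|u\|<k$ and $F(x_k,u)\preceq0$. Indeed, if $\|x_k\|<k$ for some $k$, take $u=x_k$. Otherwise $\|x_k\|=k$ for all $k$, and a subsequence escapes in some direction. This direction lies in $R_0$ by Lemma 3.5, so $(*)$ supplies $k$ and $u$.

If $F(x_k,b)\prec0$ for some $b\in K$, Lemma 2.2(a) gives $F(x_k,w)\prec0$ for all $w\in\,]u,b[$. This is impossible, because that segment meets $K_k$. Hence $x_k\in E_W$. □

The companion results follow quickly.

**THEOREM 3.7** ([FF], Theorem 3.11). *Assume* (H0), (H1) *and $(f_1')$. Then $E_W$ is non-empty and closed if and only if $(**)$ holds.*

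*Proof.* By Lemma 3.5, $(**)$ implies $(*)$, and Theorem 3.6 applies. Conversely, if $\bar x\in E_W$, then $(f_1')$ gives $F(y,\bar x)\preceq0$ for all $y\in K$. So $(**)$ holds with $u=\bar x$. □

**THEOREM 3.8** ([FF], Theorems 3.13 and 3.14). *Assume* (H0) *and* (H1), *and consider the statements:*

(i) *$R_0=\{0\}$;*

(ii) *there is $r>0$ with $K_r\ne\emptyset$ such that each $x\in K\setminus K_r$ has some $y\in K_r$ with $F(x,y)\prec0$;*

(iii) *$E_W$ is non-empty and compact.*

*Then* (i) ⇒ (ii) ⇒ (iii). *The three are equivalent if some $\bar x\in K$ satisfies $F(y,\bar x)\preceq0$ for all $y\in K$. Under $(f_1')$, they are equivalent to each other and to $R_0'=\{0\}$.*

*Proof.* If (ii) fails, then for each large $k$ there is $x_k\in K\setminus K_k$ with $F(x_k,y)\not\prec0$ for all $y\in K_k$. A subsequence escapes, so Lemma 3.5 yields a unit vector in $R_0$, and in $R_0'$ under $(f_1')$.

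If (ii) holds, then $(*)$ holds and $E_W\subset K_r$. Theorem 3.6 gives (iii).

Finally, assume (iii), let $\bar x$ be as in the statement, and let $v\in R_0$. For all $\lambda>0$ and $w\in K$ we have $F(w,\bar x+\lambda v)\not\succ0$, so $\bar x+\lambda v\in E_W$ by Lemma 3.3. Boundedness forces $v=0$, whence $R_0'=R_0=\{0\}$. Under $(f_1')$, any point of $E_W$ serves as $\bar x$. □

## 4. The Classical Case

Let $P(x)=\mathbb R^m_+$ and $F=(f_1,\dots,f_m)$. A function $h:K\to\mathbb R$ is *semi-strictly quasiconvex* if $h(w)<\max\{h(a),h(b)\}$ whenever $w\in\,]a,b[$ and $h(a)\ne h(b)$.

**HYPOTHESIS (H2).** Conditions $(f_1)$ and $(f_3)$ hold with $P(x)=\mathbb R^m_+$. Moreover, for every $x\in K$, $F(x,x)=0$ and each component of $F(x,\cdot)$ is lsc and semi-strictly quasiconvex.

**LEMMA 4.1.** *Let $P=\mathbb R^m_+$, and let the components of $H:K\to\mathbb R^m$ be lsc and semi-strictly quasiconvex. Then* (a)–(d) *of Lemma 2.2 hold.*

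*Proof.* Let $h$ be a component and $w\in\,]a,b[$. We first recall why $h(w)\le\max\{h(a),h(b)\}$ (Karamardian, 1967). The only case to exclude is $h(a)=h(b)<h(w)$. In that case lower semicontinuity gives $w'\in\,]w,b[$ with $h(w')>h(b)$. Semi-strict quasiconvexity then yields $h(w')<h(w)$ on $[w,b]$, and $h(w)<h(w')$ on $[a,w']$, which is absurd.

The inequality just proved gives (b). Next, $h(a)\le0$ and $h(b)<0$ imply $h(w)<0$: use the same inequality if $h(a)<0$, and semi-strict quasiconvexity if $h(a)=0$. This implication gives (a), and its contrapositive gives (c). The set in (d) is a finite intersection of open subsets of $K$. □

**THEOREM 4.2** ([FF], Theorem 4.10). *Let $K\subset\mathbb R^n$ be non-empty, closed and convex, and assume* (H2). *If $(*)$ holds, in particular if it holds with $R_1$ in place of $R_0$, then $E_W$ is non-empty and closed.*

*Proof.* Section 3 uses $(f_2)$ only through Lemma 2.2. Replace that lemma by Lemma 4.1. □

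## References

Ansari, Q.H. and Flores-Bazán, F. (2006), Recession methods for generalized vector equilibrium problems, *J. Math. Anal. Appl.* 321: 132–146.

Ansari, Q.H., Konnov, I.V. and Yao, J.C. (2001), On generalized vector equilibrium problems, *Nonlinear Anal.* 47: 543–554.

Ben-El-Mechaiekh, H. (2015), Intersection theorems for closed convex sets and applications, *Missouri J. Math. Sci.* 27: 47–63. arXiv:1501.05813.

Bianchi, M., Hadjisavvas, N. and Schaible, S. (1997), Vector equilibrium problems with generalized monotone bifunctions, *J. Optim. Theory Appl.* 92: 527–542.

Blum, E. and Oettli, W. (1994), From optimization and variational inequalities to equilibrium problems, *The Mathematics Student* 63: 123–145.

Browder, F.E. (1968), The fixed point theory of multi-valued mappings in topological vector spaces, *Math. Annalen* 177: 283–301.

Crouzeix, J.P. (2016), An elementary proof of the existence of solutions of a monotone variational inequality in the finite-dimensional case, *J. Optim. Theory Appl.*, doi:10.1007/s10957-015-0760-6.

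Fan, K. (1961), A generalization of Tychonoff's fixed point theorem, *Math. Annalen* 142: 305–310.

[FF] Flores-Bazán, Fabián and Flores-Bazán, Fernando (2003), Vector equilibrium problems under asymptotic analysis, *J. Global Optim.* 26: 141–166.

Granas, A. and Lassonde, M. (1991), Sur un principe géométrique en analyse convexe, *Studia Math.* 101: 1–18.

Joó, I. (1980), A simple proof for von Neumann's minimax theorem, *Acta Sci. Math. (Szeged)* 42: 91–94.

Karamardian, S. (1967), Strictly quasi-convex (concave) functions and duality in mathematical programming, *J. Math. Anal. Appl.* 20: 344–358.

Komiya, H. (1988), Elementary proof for Sion's minimax theorem, *Kodai Math. J.* 11: 5–7.

Minty, G.J. (1962), Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29: 341–346.

Oettli, W. (1997), A remark on vector-valued equilibria and generalized monotonicity, *Acta Math. Vietnamica* 22: 213–221.
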